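# A critical number of hash functions for exact frequency recovery from sketched data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A count-min sketch stores a sample in $M$ rows of $J$ hashed counters. We ask when an oracle that knows the data distribution can recover the empirical frequency of a query *exactly*, if $J$ is proportional to the number of distinct symbols in the sample. For two hash functions we give a necessary and sufficient condition. For three or more we give conditions that match up to a constant factor, and a polynomial-time decoder that needs only the ranking of the symbols by probability. If the number of distinct symbols grows like $n^\alpha$, the least number of hash functions allowing exact recovery is $2$ for $\alpha<1/2$ and $\max\{3,\lceil 1/(1-\alpha)\rceil\}$ for $1/2\le\alpha<1$. With fewer than $1/(1-\alpha)$ hash functions, the optimal error probability decays as a power of the width, and we find its exponent.

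## 1 Introduction

### 1.1 Background and motivation

The count-min sketch (CMS) of Cormode and Muthukrishnan (2005) estimates the frequency of a symbol by the smallest of the counters into which it is hashed. Statistical approaches improve on this by modeling the data (Cai et al., 2018; Ting, 2018; Dolera et al., 2023).

Beraha, Favaro and Sesia (2023) start from an *oracle* that knows the data distribution $P$. With one hash function, they show that it uses only the queried counter. With several, they obtain an unwieldy combinatorial sum, which they replace with two multi-view rules: the product and the minimum of experts.

This leaves open what the multi-hash oracle can do, and hence how much those rules give up. We show that it can undo hash collisions entirely, provided the number of hash functions reaches a critical value set by the tail of $P$.

### 1.2 Problem statement

Label the symbols $1,2,\dots$ so that their probabilities satisfy $p_1\ge p_2\ge\cdots$. Let $X_1,\dots,X_{n+1}$ be i.i.d. from this fixed distribution $P$. Let $N_t$ count the occurrences of $t$ in $X_1,\dots,X_n$. Call $t$ *present* if $N_t>0$, and let $K_n$ be the number of present symbols.

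We take the hash functions $\mathbf h=(h_1,\dots,h_M)$ to be fully random: the values $h_\ell(t)$ are i.i.d. uniform on $\{1,\dots,J\}$ and independent of the data. For a counter $a=(\ell,j)$, write $t\in a$ if $h_\ell(t)=j$. The sketch $\mathbf C$ has entries $C_a=\sum_{t\in a}N_t$, and the target is $f_{X_{n+1}}=N_{X_{n+1}}$. The oracle's error probability is
$$R_n=1-\mathbb E\max_r\Pr[f_{X_{n+1}}=r\mid \mathbf C,\mathbf h(X_{n+1}),\mathbf h].$$
For fixed $M$ and $J$ of order $\mathbb EK_n$, when does $R_n\to0$?

### 1.3 Related works

Counter Braids (Lu et al., 2008) and set-query sketches (Price, 2011) decode hashed counters jointly, given a finite list of the relevant symbols. Here the present symbols are an unknown subset of an infinite alphabet, and the rare ones determine the answer. Andoni et al. (2017) also assume that only the decoder knows $P$, but they design a different code. Hsu et al. (2019) use predictions about the symbols to alter the sketch itself.

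Gandikota et al. (2019) show that identifying $k$ defectives among $m$ items, with each item in at most $M$ tests, requires roughly $Mk(m/k)^{1/M}$ tests. Our exponent $1-1/M$ comes from the same kind of entropy count. To turn that count into a bound for a single query, we combine it with the guessing argument of Massey (1994).

Our two-hash threshold is analogous to the Bhattacharyya threshold for planted matchings, conjectured by Semerjian et al. (2020) and Moharrami et al. (2021) and proved by Ding et al. (2021). See Villani and Yang (2026) for hypergraphs. We borrow from Ding et al. the idea of a truncated second moment over alternating paths. Their theorem does not cover our model, which has unbounded counts with heterogeneous rates.

Our decoder is a form of min-sum message passing; see Gamarnik et al. (2012) for its use on network flows.

### 1.4 Main contributions

Our first contribution is the exact threshold for $M=2$, including the critical point (Theorem 2). The second is a criterion for $M\ge3$ that is tight up to a factor depending only on $M$ (Theorem 3). Neither result requires a power law. The third is the resulting critical number of hash functions for power laws, together with the optimal error exponent when $M<1/(1-\alpha)$ (Theorem 4).

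The negative results apply to every estimator, including Bayesian nonparametric ones. The positive results use knowledge of which symbols are likely, which those estimators do not have.

### 1.5 Organization of the paper

Section 2 gives the asymptotic framework and treats multi-view rules. Section 3 defines the decoder, Section 4 states the main results, and Section 5 discusses what remains open. All proofs are in the Appendices.

## 2 Preliminary results

### 2.1 Statistical framework and problem setup

Let $\Phi(x)=\sum_t(1-e^{-xp_t})$, so that $|\Phi(n)-\mathbb EK_n|\le1$. Throughout, $n$ and $J$ tend to infinity along a sequence such that
$$\Phi(un)/J\to\varphi(u)\in(0,\infty)\qquad\text{for every }u>0.\tag{1}$$
Since $\Phi$ is concave, every sequence with $J\asymp\mathbb EK_n$ has a subsequence satisfying (1). The *load* $\kappa=\varphi(1)$ is the limiting number of distinct symbols per bucket, and $\varphi(u)$ is the load that a sample $u$ times larger would produce.

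Put $\lambda_t=np_t$. By (1), the finite measures $J^{-1}\sum_t(1-e^{-\lambda_t})\delta_{\lambda_t}$ have convergent integrals against all polynomials in $e^{-\lambda}$. They therefore converge weakly on $[0,\infty]$. Write the limit as $\rho\delta_0+(1-e^{-\lambda})\Lambda(d\lambda)$, with $\Lambda$ a measure on $(0,\infty]$. Then
$$\varphi(u)=\rho u+\int(1-e^{-u\lambda})\,\Lambda(d\lambda).\tag{2}$$

### 2.2 The limitations of multi-view rules

The CMS errs precisely when another present symbol collides with the query in every row. Its error probability therefore tends to $(1-e^{-\kappa})^M$. No other use of the same counters improves the order in $\kappa$.

**Proposition 1.** *Suppose an estimator depends on the sketch only through the $M$ counters of the query, and arbitrarily on $P$, $\mathbf h$ and $X_{n+1}$. Then its error probability is at least $2^{-M}(1-e^{-\kappa/6})^M-o(1)$.*

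See Appendix A.3 for the proof. The proposition covers the product and the minimum of experts, whether computed from the true $P$ or from a fixed smoothing distribution. It also covers the oracle when $M=1$, so one hash function is never enough.

## 3 Decoding beyond the queried counters

### 3.1 Outline of our approach

We keep a finite list $\mathbb L$ of likely symbols, each with a convex cost $g_t$ on the nonnegative integers. The decoder tries to explain the counters near the query by counts of listed symbols, and it pays a penalty for each observation left unexplained. The penalty is zero far from the query and grows towards it.

Set $z_i=2^{-i}$. For a counter $a$ and a symbol $s\in a$, define $F^i_{a\to s}(y)=\infty$ for $y<0$. For integers $y\ge0$, set $F^0_{a\to s}(y)=0$ and, for $i\ge1$,
$$F^i_{a\to s}(y)=\min\Big\{x_0\log\frac1{z_i}+\sum_tG^i_{t\to a}(x_t):\ x_0+\sum_tx_t=y\Big\},\tag{3}$$
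$$G^i_{t\to a}(x)=g_t(x)+\sum_{a'\ni t,\ a'\ne a}F^{i-1}_{a'\to t}(C_{a'}-x).$$
In (3), $t$ ranges over the listed symbols in $a$ other than $s$, and all variables are nonnegative integers. The *decoder of depth $d$* returns
$$\hat f_s\in\arg\min_{x\ge0}\ \sum_{a\ni s}F^d_{a\to s}(C_a-x).\tag{4}$$

All these functions are convex sequences, so (3) is computed by merging sorted increments. The running time is polynomial in $n$, $d$ and $|\mathbb L|$. With an empty list and $d\ge1$, the decoder is the CMS.

### 3.2 Two choices of cost

The *Poisson decoder*, with cutoff $\delta>0$, uses
$$\mathbb L=\{t:\lambda_t>\delta\},\qquad g_t(x)=\log x!-x\log\lambda_t.$$
The *rank decoder*, with parameters $(\epsilon,\beta)$, uses
$$w_t=\min\{1,(\epsilon J/t)^{1/\beta}\},\qquad \mathbb L=\{t:w_t>z_d^M\},\qquad g_t(x)=x\log(1/w_t).$$
The rank decoder depends on $P$ only through the order of the symbols. For fixed parameters and depth, both lists have size $O(J)$.

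## 4 Sketches with multiple hash functions

### 4.1 Two hash functions

Let $\pi_\lambda$ be the Poisson$(\lambda)$ mass function. Its Bhattacharyya coefficient with its own unit shift is
$$B(\lambda)=\sum_{r\ge0}\sqrt{\pi_\lambda(r)\pi_\lambda(r+1)},$$
extended continuously by $B(\infty)=1$. With $(\rho,\Lambda)$ as in (2), put $b=\int B\,d\Lambda$ if $\rho=0$, and $b=\infty$ otherwise.

**Theorem 2.** *Let $M=2$. Then $R_n\to0$ if and only if $b\le1$. If $b>1$, then $\liminf R_n>0$. If $b<1$, the limiting error probability of the Poisson decoder can be made arbitrarily small by the choice of $d$ and $\delta$.*

See Appendices B.3 and C.2 for the proof. Informally, symbol $t$ requires $B(np_t)$ buckets per row. Since $B(\lambda)\sim\sqrt\lambda$ as $\lambda\to0$, a rare symbol costs the square root of its probability of being present.

### 4.2 Three or more hash functions

Let $\Gamma_M$ denote a sum of $M$ independent standard exponential variables.

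**Theorem 3.**

*(i) Let $M\ge3$, and suppose $\varphi(u)\le u^{1-1/M}/48$ for all $u\ge1$. Then $R_n\to0$. Moreover, for each fixed $d$, the rank decoder with $(\epsilon,\beta)=(1/24,\,1-1/M)$ has error probability at most*
$$2\Pr[\Gamma_M\ge(M-1)\,d\log2]+o(1).$$

*(ii) Let $M\ge1$, and suppose $\varphi(u)>150\,u^{1-1/M}$ for some $u\ge50^M$. Then*
$$\liminf R_n\ge\frac{1-e^{-\kappa/6}}{100\,u^{1-1/M}}.$$

See Appendices B.2 and C.1 for the proof. As $\varphi$ is increasing, the hypothesis of (ii) holds whenever
$$\sup_{u\ge1}\ \varphi(u)/u^{1-1/M}>3\cdot50^M.$$
This supremum thus determines the required width up to a factor depending only on $M$.

The proof of (ii) uses only lower bounds on $\Phi$, so it also rules out exact recovery when $J=o(\mathbb EK_n)$. The proof of (i) uses the sampling model only to bound the number of present symbols beyond each rank. The decoder's guarantee therefore holds for any fixed data set and dictionary satisfying that bound, which is (7) below.

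### 4.3 Examples: power-law distributions

Suppose $\Phi$ is unbounded and regularly varying with index $\alpha\in[0,1]$, and $\mathbb EK_n/J\to\kappa$. Then $\varphi(u)=\kappa u^\alpha$.

This covers almost every $P$ drawn from a Dirichlet process ($\alpha=0$), or from a Pitman–Yor or normalized generalized Gamma process with discount $\alpha$. It also covers the Zipf law with exponent $1/\alpha>1$ (Pitman, 2006; Gnedin et al., 2007). Define $\psi(0)=1$ and
$$\psi(\alpha)=\frac{\alpha}{\Gamma(1-\alpha)}\sum_{r\ge0}\frac{\Gamma(r+\frac12-\alpha)}{r!\,\sqrt{r+1}},\qquad0<\alpha<\tfrac12.$$

**Theorem 4.** *Let $\varphi(u)=\kappa u^\alpha$.*

*(i) If $M=2$, then $R_n\to0$ if and only if $\alpha<1/2$ and $\kappa\psi(\alpha)\le1$.*

*(ii) If $M\ge3$ and $\alpha\le1-1/M$, then $R_n\to0$ for every $\kappa\le1/48$.*

*(iii) If $M\ge2$ and $\alpha>1-1/M$, then $\liminf R_n>0$ for every $\kappa>0$. Moreover, for $\kappa\le1/2$,*
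$$c\,\kappa^\gamma\le\liminf R_n\le\limsup R_n\le C\,\kappa^\gamma\log^{M-1}(1/\kappa),\qquad \gamma=\frac{M\alpha}{1-M(1-\alpha)},$$
*where $c,C>0$ depend only on $M$ and $\alpha$.*

See Appendix D for the proof. The boundary $\alpha=1-1/M$ allows exact recovery for every $M\ge3$, but not for $M=2$.

| Distribution | $\alpha$ | Fewest hash functions | Width $J/\mathbb EK_n$ |
|---|---|---|---|
| Dirichlet process | $0$ | 2 | $1$ (sharp) |
| Pitman–Yor, discount $0.25$ | $1/4$ | 2 | $\approx1.56$ (sharp) |
| Normalized inverse Gaussian process | $1/2$ | 3 | $48$ suffices |
| Pitman–Yor, discount $0.75$ | $3/4$ | 4 | $48$ suffices |
| Zipf, exponent $1.3$ | $10/13$ | 5 | $48$ suffices |

The exponent $\gamma$ equals the CMS exponent $M$ at $\alpha=1$, and it diverges as $\alpha\downarrow1-1/M$. For example, take discount $0.75$ and small $\kappa$. With $M=2,3,4$, the oracle's limiting errors are $\kappa^{3+o(1)}$, $\kappa^{9+o(1)}$ and $0$. By Proposition 1, multi-view rules have errors of order at least $\kappa^2$, $\kappa^3$ and $\kappa^4$.

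## 5 Discussion

With one hash function, the oracle gains nothing from the counters that the query does not touch. With enough hash functions, those counters remove its error altogether. Heavier tails require more hash functions, because the sketch must identify rare symbols before their contribution can be subtracted.

Several questions remain. We have not found the sharp load for $M\ge3$, and the constants in Theorem 3 are not optimized. The bounds in Theorem 4(iii) differ by a logarithmic factor. Our proofs use fully random hashing, which is stronger than the pairwise independence usually assumed for the CMS. Finally, the results are asymptotic, and we have not tested the decoder numerically.

## Appendix A. Reductions

Let $R_n(s)$ be the least error probability for estimating $N_s$ from $(\mathbf C,\mathbf h)$. The query is the first symbol with its hash values, except with probability at most $\sum_sp_s\min(1,s/J^M)\to0$. Hence
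$$R_n=\sum_sp_sR_n(s)+o(1).$$
By Fatou's lemma, it suffices to prove each bound for a fixed $s$, with constants not depending on $s$. We fix $s$ from now on. "With high probability" means with probability tending to one.

### A.1 Reduction to Poisson counts

Let $\mathbb T=\{t>\sqrt J\}$ and $\mathbb H=\{t\le\sqrt J\}\setminus\{s\}$.

**Lemma 1.** *Up to $o(1)$ in total variation, the counts $(N_t)_{t\in\mathbb T}$ are independent Poisson$(\lambda_t)$ variables, independent of $(N_t)_{t\in\mathbb H}$.*

*Proof.* Let $\tau=P(\mathbb T)$ and $\theta=\tau/(\tau+p_s)$, so $\theta\to0$. Let $n'=n-\sum_{\mathbb H}N_t$, which is Binomial$(n,\tau+p_s)$.

Given the counts in $\mathbb H$, the total $\sum_{\mathbb T}N_t$ is Binomial$(n',\theta)$. This law is within $\theta$ of Poisson$(n'\theta)$ in total variation (Barbour and Hall, 1984). By the Hellinger bound, the latter is within
$$|\sqrt{n'\theta}-\sqrt{n\tau}|\le|n'\theta-n\tau|/\sqrt{n\tau}$$
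of Poisson$(n\tau)$. The right side has mean at most $\sqrt\theta$. Given the total, the counts in $\mathbb T$ have the same multinomial law in both models. ∎

Let $\mathbf v_t\in\{0,1\}^{M\times J}$ indicate the counters of $t$. Once the counts in $\mathbb H$ are revealed, observing $\mathbf C$ and estimating $N_s$ are equivalent to observing $\mathbf Y$ and estimating $Z$, where
$$\mathbf Y=\sum_{t\in\mathbb T}N_t(\mathbf v_t-\mathbf v_s),\qquad Z=\sum_{t\in\mathbb T}N_t.\tag{5}$$
Revealing information cannot increase the optimal error. So for lower bounds it suffices to study (5), with independent Poisson counts and known $\mathbf h$.

### A.2 Reduction to Bernoulli counts

Fix $q\in(0,1)$. Independently label each $t\in\mathbb T$ as *fair* with probability $(1-e^{-\lambda_t})/6$, as *rare* with probability $(1-e^{-\lambda_t/q})/6$, and as *known* otherwise.

**Lemma 2.** *The Poisson counts can be realized as $N_t=N'_t+\xi_t$ so that, given the labels and $(N'_t)$, the $\xi_t$ are independent. They are Bernoulli$(1/2)$ for fair symbols, Bernoulli$(q)$ for rare symbols, and zero for known symbols.*

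*Proof.* Let $\mu=\min(\lambda_t,1)$. The fair and rare components together put mass at most $1/4\le\pi_\mu(0)$ on $0$, and at most $\mu/4\le\pi_\mu(1)$ on $1$. So $\pi_\mu$ is a mixture of these two components and a remainder. Let $N'_t$ be an independent Poisson$(\lambda_t-\mu)$ variable, plus a draw from the remainder if $t$ is known. ∎

When using Lemma 2, we reveal the labels and $(N'_t)$. The numbers of fair and rare symbols, divided by $J$, converge in probability to $\kappa/6$ and $\varphi(1/q)/6$.

### A.3 Proof of Proposition 1

In (5), the estimator now sees only the $M$ entries of $\mathbf Y$ at the counters of $s$. With probability tending to $(1-e^{-\kappa/6})^M$, there are fair symbols $t_1,\dots,t_M$ such that $t_\ell$ collides with $s$ in row $\ell$ only.

Let $V$ be the sum of $\xi_t$ over the fair symbols that never collide with $s$. Reveal every bit other than these and $\xi_{t_1},\dots,\xi_{t_M}$. Up to known terms and signs, the observations are $V+\sum_{k\ne\ell}\xi_{t_k}$ for $\ell\le M$, and the target is $V+\sum_k\xi_{t_k}$.

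Compare the outcome in which all $\xi_{t_k}=0$ and $V=v+M-1$ with the outcome in which all $\xi_{t_k}=1$ and $V=v$. They give the same observations and different targets. The conditional error probability is thus at least
$$2^{-M}\sum_v\min\{\Pr[V=v],\Pr[V=v+M-1]\}.$$
This tends to $2^{-M}$, because $V$ is a symmetric binomial variable whose number of trials diverges. ∎

## Appendix B. Upper bounds

### B.1 A recursion for the decoding error

For the message $F=F^i_{a\to t'}$, let $y^*=C_a-N_{t'}$ be the true total of the other symbols in $a$. Define
$$U=e^{F(y^*)-F(y^*+1)},\qquad D=e^{F(y^*)-F(y^*-1)}.$$
For listed $t$, put $r^\pm_t=e^{g_t(N_t)-g_t(N_t\pm1)}$, with $r^-_t=0$ if $N_t=0$. Call $a$ *clean* if it contains no unlisted present symbol other than $t'$.

**Lemma 3.** *For $i=0$, we have $U,D\le1$. For $i\ge1$,*
$$U\le\max\Big\{z_i,\ \max_tr_t^+\prod_{a'}D_{a'\to t}\Big\},\qquad
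D\le\begin{cases}\min\Big\{z_i^{-1},\ \max_tr_t^-\prod_{a'}U_{a'\to t}\Big\}&\text{if $a$ is clean},\\ z_i^{-1}&\text{otherwise}.\end{cases}\tag{6}$$
*Here $t$ ranges as in (3), $a'$ ranges over the other $M-1$ counters of $t$, and the messages on the right have height $i-1$. An empty maximum is zero. Moreover, $\hat f_s=N_s$ whenever $\prod_{a\ni s}U_{a\to s}<1$ and $\prod_{a\ni s}D_{a\to s}<1$ at height $d$.*

*Proof.* The case $i=0$ is immediate. For $i\ge1$, the true decomposition of $y^*$ in (3) has $x_t=N_t$, and $x_0$ equal to the unlisted total.

Take a minimizer of (3) for $y^*+1$. Some coordinate exceeds its true value; decrease it by one. If it is $x_0$, the cost changes by $\log z_i$. If it is $x_t$, convexity bounds the change by
$$G^i_{t\to a}(N_t)-G^i_{t\to a}(N_t+1)=\log\Big(r_t^+\prod_{a'}D_{a'\to t}\Big).$$
This proves the bound on $U$.

If $y^*=0$, then $D=0$. Otherwise take a minimizer for $y^*-1$. Increasing $x_0$ by one shows that $D\le z_i^{-1}$. If $a$ is clean, some $x_t$ is below $N_t$. By convexity, increasing it changes the cost by at most
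$$G^i_{t\to a}(N_t)-G^i_{t\to a}(N_t-1)=\log\Big(r_t^-\prod_{a'}U_{a'\to t}\Big).$$

Finally, the two product conditions say that the convex objective in (4) is strictly larger at $N_s-1$ and $N_s+1$ than at $N_s$. ∎

Now condition on the data. With high probability there are $O(J)$ *relevant* symbols, meaning listed or present symbols other than $s$. Consider the following *ideal tree*. The root has $M$ counters of height $d$. Each counter of height $i\ge1$ receives each relevant symbol independently with probability $1/J$. Each listed symbol so received gets $M-1$ new counters of height $i-1$.

For fixed $d$, the neighborhood of $s$ can be coupled with this tree with probability $1-o(1)$. To see this, expose the counters one at a time. The size of the ideal tree is bounded in probability. During a bounded exploration, each unmet symbol lies in the next counter independently, with probability $1/(J-O(1))$. Summed over $O(J)$ symbols, the discrepancy from $1/J$ is $O(1/J)$. The probability of meeting a symbol or a counter twice is also $O(1/J)$.

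On the ideal tree, define $(\bar U_i,\bar D_i)$ by equality in (6), starting from $\bar U_0=\bar D_0=1$. Since (6) is monotone, the conditional error probability of the decoder is at most
$$\Pr\Big[\prod_{\ell=1}^M\bar U_d^{(\ell)}\ge1\Big]+\Pr\Big[\prod_{\ell=1}^M\bar D_d^{(\ell)}\ge1\Big]+o(1),$$
where the superscripts denote independent copies.

### B.2 The rank decoder and Theorem 3(i)

**Lemma 4.** *Let $M\ge2$ and $\beta\in(1/2,1)$, with $\beta\ge1-1/M$, and put $c=\beta/(2\beta-1)$. Suppose that $\varphi(u)\le\epsilon u^\beta/2$ for all $u\ge1$, and that*
$$\eta:=\epsilon\,z_d^{M(1-\beta)-1}\le\frac1{6c^{M-1}}.$$
*Then the rank decoder has error probability at most $2\Pr[\Gamma_M\ge M\beta d\log2]+o(1)$.*

*Proof.* **Step 1: the data.** Let $K(v)$ count the present symbols with $w_t\le v$. We claim that, with high probability,
$$K(v)\le2\epsilon Jv^{1-\beta}\qquad\text{for all }v\ge z_d^M.\tag{7}$$

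Fix $v=1/u<1$. Then $w_t\le v$ means $t\ge\epsilon Ju^\beta$. For large $n$, every such $t$ has $u\lambda_t\le1$. Otherwise monotonicity of $\lambda_t$ would give $\Phi(un)\ge(1-e^{-1})\epsilon Ju^\beta$, contrary to the hypothesis. Hence
$$\mathbb EK(v)\le\sum_{t:\,w_t\le v}\lambda_t\le\frac{\Phi(un)}{u(1-e^{-1})}\le(0.8+o(1))\,\epsilon Jv^{1-\beta}.$$
The final bound also holds at $v=1$, since $K(1)=K_n$.

Occupancy indicators are negatively correlated, so the variance of $K(v)$ is at most its mean. Thus, with high probability, $K(v)\le\epsilon Jv^{1-\beta}$ at each $v=2^{-k}$, $0\le k\le Md$. Monotonicity gives (7).

**Step 2: the recursion.** Fix data satisfying (7). We show by induction that, for $i\le d$ and all $y>0$,
$$\Pr[\bar U_i>y]\le z_i^\beta y^{-\beta},\qquad\Pr[\bar D_i>y]\le z_i^\beta y^{-(1-\beta)}.\tag{8}$$
This is clear for $i=0$. Assume it for some $i<d$. Integrating the tails, and using $\bar D_i\le1/z_i$ and $\beta>1/2$, gives
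$$\mathbb E\bar U_i^{1-\beta}\le cz_i^{1-\beta},\qquad\mathbb E\bar D_i^\beta\le cz_i^{1-\beta}.$$
Also, $\epsilon z_i^{(M-1)(1-\beta)}\le\eta z_i^\beta$, because $M(1-\beta)\le1$.

We have $r_t^+=w_t$, and for every $v>0$ at most $\epsilon Jv^{-\beta}$ symbols have $w_t>v$. For $y\ge z_{i+1}$, a union bound therefore gives
$$\Pr[\bar U_{i+1}>y]\le\epsilon y^{-\beta}(\mathbb E\bar D_i^\beta)^{M-1}\le\eta c^{M-1}z_i^\beta y^{-\beta}\le z_{i+1}^\beta y^{-\beta}.$$
For smaller $y$, the required bound exceeds one.

Next, $r_t^-=1/w_t$ for present symbols, and $r_t^-=0$ for the others. By (7), for every $v>0$ at most $2\epsilon Jv^{1-\beta}$ listed present symbols have $w_t<v$. Also by (7), a counter fails to be clean with probability at most $2\epsilon z_d^{M(1-\beta)}=2\eta z_d$. For $y<1/z_{i+1}$, we have $z_d\le z_{i+1}\le z_{i+1}^\beta y^{\beta-1}$, so
$$\Pr[\bar D_{i+1}>y]\le2\eta z_d+2\epsilon y^{\beta-1}(\mathbb E\bar U_i^{1-\beta})^{M-1}\le(2+4c^{M-1})\,\eta\,z_{i+1}^\beta y^{\beta-1}.$$
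The factor $(2+4c^{M-1})\eta$ is at most one. For larger $y$, the probability is zero. This proves (8).

**Step 3: the root.** By (8), both $\beta\log\bar U_d$ and $(1-\beta)\log\bar D_d$ are stochastically dominated by $\Gamma_1-\beta d\log2$. Summing $M$ independent copies proves the lemma. ∎

For Theorem 3(i), take $\beta=1-1/M$. Then $\eta=\epsilon=1/24$ for every $d$, and
$$c^{M-1}=\Big(1+\frac1{M-2}\Big)^{M-1}\le4.$$
So Lemma 4 applies for every $d$. Letting $d\to\infty$ gives $R_n\to0$. ∎

### B.3 Proof of Theorem 2 when $b\le1$

Here $\rho=0$, so $\Lambda((\lambda_0,\infty])>0$ for some $\lambda_0>0$. Fix $d$, and choose $\delta\le\lambda_0$ such that
$$\int_{(0,\delta]}(1-e^{-\lambda})\,d\Lambda<z_d.$$
If $b<1$, fix $b'\in(b,1)$ independently of $d$. If $b=1$, put $b'=1+1/d$.

With high probability, none of the at most $\sqrt J$ symbols of $\mathbb H$ appears in the ideal tree, so we may delete them. By Lemma 1, we may take the remaining counts to be independent Poisson.

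For the Poisson decoder, $r_t^+=\lambda_t/(N_t+1)$ and $r_t^-=N_t/\lambda_t$. Hence $\mathbb E\sqrt{r_t^\pm}=B(\lambda_t)$ and $\mathbb Er_t^\pm\le1$. By Chebyshev's inequality, with high probability the data have these properties:

- both sums $J^{-1}\sum_{t\in\mathbb L\cap\mathbb T}\sqrt{r_t^\pm}$ are at most $b'$;
- at most $z_dJ$ unlisted symbols are present;
- at least $c_0J$ listed symbols have both $r_t^+\ge c_0$ and $r_t^-\ge c_0$.

The last property uses only symbols with $\lambda_t>\lambda_0$, so $c_0\in(0,1]$ does not depend on $d$.

Fix such data, and put
$$\sigma_i=\mathbb E\sqrt{\bar U_i}+\mathbb E\sqrt{\bar D_i},\qquad\theta_i=\Pr[\bar U_i\ge1]+\Pr[\bar D_i\ge1].$$
The decoder of depth $i\le d$ errs with probability at most $2\theta_i+o(1)$, and $\theta_i\le\sigma_i$. Taking square roots in (6) and bounding maxima by sums gives
$$\sigma_i\le2\sqrt{z_i}+b'\sigma_{i-1},\qquad\sigma_0=2.$$
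If $b<1$, the resulting bound on $\sigma_d$ tends to zero as $d\to\infty$, as required.

If $b=1$, the recursion shows that $\sigma_i\le C_0$ for $i\le d$, with $C_0$ an absolute constant. We now retain what was lost in replacing maxima by sums.

With probability at least a constant times $\Pr[\bar D_{i-1}\ge1]^2$, a counter contains two of the $c_0J$ symbols above, each with incoming value $\bar D_{i-1}\ge1$. On that event, the sum exceeds the maximum by at least $\sqrt{c_0}$. The same holds with $\bar U_{i-1}$. Hence
$$\sigma_i\le2\sqrt{z_i}+(1+1/d)\,\sigma_{i-1}-c_1\theta_{i-1}^2,$$
where $c_1>0$ does not depend on $d$.

Summing over $i\le d$ yields $\sum_{i<d}\theta_i^2=O(1)$. So the decoders of depths $0,\dots,d-1$ have average error $O(d^{-1/2})+o(1)$. This bounds $R_n(s)$, and $d$ is arbitrary. ∎

## Appendix C. Lower bounds

### C.1 Proof of Theorem 3(ii)

Put
$$z=u^{-1/M}\le\tfrac1{50},\qquad q=z^M,\qquad m=\lfloor25z^{1-M}J\rfloor.$$
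Take $m$ symbols with independent Bernoulli$(q)$ counts $\xi_t$, and let $\mathbf S=\sum_t\xi_t\mathbf v_t$. For two of them, $t\ne t'$, let $\mathbf S^\circ$ be the sum with both omitted. Define
$$\omega=\mathbb E\Big[\sum_{\mathbf y}\min\big\{\Pr[\mathbf S^\circ+\mathbf v_t=\mathbf y\mid\mathbf h],\ \Pr[\mathbf S^\circ+\mathbf v_{t'}=\mathbf y\mid\mathbf h]\big\}\ \Big|\ h_1(t)=h_1(t')\Big].$$

**Lemma 5.** *We have $\liminf\omega\ge z^{M-1}/50$.*

*Proof.* Let $q_t=\Pr[\xi_t=1\mid\mathbf S,\mathbf h]$. Let $Q=\sum\min(q_t,q_{t'})$, summed over ordered pairs with $h_1(t)=h_1(t')$, including $t=t'$. For $t\ne t'$, separating the event $\xi_t=\xi_{t'}=1$ gives
$$\mathbb EQ=mq+\frac{m(m-1)}J\{q^2+q(1-q)\omega\}.\tag{9}$$

To bound $Q$ from below, fix $\mathbf h$ and condition on $k=\sum_t\xi_t$, with $0<k<m$. Note that $k$ is a function of $\mathbf S$. List the symbols with $\xi_t=1$ in uniformly random order as $I_1,\dots,I_k$.

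This list has entropy at least $k\log(m-k)$. Each row of $\mathbf S$ takes at most $\binom{J+k-1}k\le\{e(J+k)/k\}^k$ values. By subadditivity of entropy and exchangeability,
$$H(I_1\mid\mathbf S)\ge\log(m-k)-M\log\frac{e(J+k)}k.$$
Given $\mathbf S$, the bucket $h_1(I_1)$ has at most $k$ possible values. Conditioning on it therefore costs at most $\log k$ more.

For a mass function $\nu$ with decreasing rearrangement $\nu_{(i)}$,
$$\sum_{t,t'}\min(\nu_t,\nu_{t'})=\sum_i(2i-1)\nu_{(i)}\ge\sum_ii\,\nu_{(i)}\ge e^{H(\nu)-1}.$$
The last step is the maximum-entropy bound behind Massey's inequality: a law on the positive integers with mean $\mu$ has entropy at most $1+\log\mu$.

Apply this to the law of $I_1$ given $(\mathbf S,h_1(I_1))$. Since $\Pr[I_1=t\mid\mathbf S]=q_t/k$, Jensen's inequality gives
$$\frac{\mathbb E[Q\mid k,\mathbf h]}k\ge\frac{m-k}{ek}\Big(\frac k{e(J+k)}\Big)^M.$$
Now $k/m\to q$ and $k/J\to25z\le1/2$ in probability. The right side thus converges to
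$$\frac{1-q}e\Big(\frac{25}{e(1+25z)}\Big)^M\ge\frac{0.98\cdot25}{1.5\,e^2}>2.$$
So $\mathbb EQ\ge2mq$ for large $n$. By (9), $\omega\ge J/m-q$. The limit of this bound is $z^{M-1}(1/25-z)\ge z^{M-1}/50$. ∎

Now apply Lemma 2 to problem (5), with this $q$. Since $\varphi(1/q)/6>25z^{1-M}$, with high probability there are at least $m-2$ rare symbols. With probability tending to $1-e^{-\kappa/6}$, some fair symbol $t$ has $h_1(t)=h_1(s)$; take the first.

Reveal every bit except $\xi_t$ and those of the first $m-2$ rare symbols. Let $\mathbf S^\circ$ be the sketch of these rare bits, and $k$ their sum. Up to known terms,
$$\mathbf Y=\mathbf S^\circ+\xi_t\mathbf v_t-(k+\xi_t)\mathbf v_s,\qquad Z=k+\xi_t.$$

For any $\mathbf y$, consider the outcomes
$$\{\xi_t=0,\ \mathbf S^\circ+\mathbf v_s=\mathbf y\}\qquad\text{and}\qquad\{\xi_t=1,\ \mathbf S^\circ+\mathbf v_t=\mathbf y\}.$$
They have the same $k$ and the same observation $\mathbf Y=\mathbf y-(k+1)\mathbf v_s$, but different targets. The hash values involved have the law used to define $\omega$. Therefore
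$$R_n(s)\ge(1-e^{-\kappa/6})\,\omega/2-o(1),$$
and Lemma 5 completes the proof. ∎

### C.2 Proof of Theorem 2 when $b>1$

If $\rho>0$, then $\varphi(u)\ge\rho u$ and Theorem 3(ii) applies. Otherwise, there are $\delta>0$ and $b_0>1$ such that $T=\{t\in\mathbb T:\lambda_t>\delta\}$ satisfies, for large $n$,
$$|T|=O(J),\qquad b_n:=J^{-1}\sum_{t\in T}B(\lambda_t)\ge b_0.$$
We work in problem (5). Regard the counters as vertices and the symbols of $T$ as edges of a bipartite multigraph. Condition on the two counters of $s$. Let $L=O(\log J)$ be the least odd integer with $b_0^L\ge J^2$.

**Step 1: alternating paths.** A *path* will mean a self-avoiding path $t_1,\dots,t_L$ from the first counter of $s$ to the second. Put $\varepsilon_k=(-1)^{k+1}$. Then
$$\sum_k\varepsilon_k\mathbf v_{t_k}=\mathbf v_s,\qquad\sum_k\varepsilon_k=1.$$
Adding $\varepsilon_k$ to each $N_{t_k}$ therefore preserves $\mathbf Y$ and increases $Z$ by one. Define
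$$\chi_k=\frac12\log\frac{\pi_{\lambda_{t_k}}(N_{t_k}+\varepsilon_k)}{\pi_{\lambda_{t_k}}(N_{t_k})}.$$
Given a constant $A$, call the path *balanced* if:

- the sum of the $\chi_k$ over any interval of indices has absolute value at most $\frac12\log J$;
- for every $k$, the sums of the first $k$ and of the last $k$ terms have absolute value at most $A+\frac k2\log b_0$.

Let $W$ be the sum of $\exp(\sum_k\chi_k)$ over all balanced paths. Define $W'$ in the same way, with every $\varepsilon_k$ reversed.

For each path, shifting the counts is a bijection from the configurations counted by $W$ to those counted by $W'$, since it negates every $\chi_k$. Paired configurations contribute equally to $\mathbb EW$ and $\mathbb EW'$: each contributes the geometric mean of their two probabilities. Any estimator errs on at least one member of each pair. Its error event $\mathcal E$ thus satisfies
$$\mathbb EW'=\mathbb EW\le\mathbb E[(W+W')\mathbf 1_{\mathcal E}].\tag{10}$$

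**Step 2: the first moment.** There are $(1-o(1))J^{L-1}$ admissible vertex sequences. Given distinct symbols realize any one of them with probability $J^{-2L}$. Hence
$$\mathbb EW=(1-o(1))\,\frac{b_n^L}J\ \mathbb Q[\text{the }t_k\text{ are distinct and the path is balanced}].$$
Here, under $\mathbb Q$, the pairs $(t_k,r_k)$ are i.i.d. with masses $\sqrt{\pi_{\lambda_t}(r)\pi_{\lambda_t}(r+1)}/(b_nJ)$, and
$$\chi_k=\varepsilon_k\zeta_k,\qquad\zeta_k=\frac12\log\frac{\pi_{\lambda_{t_k}}(r_k+1)}{\pi_{\lambda_{t_k}}(r_k)}.$$

The symbols are distinct with probability $1-O(L^2/J)$. Also $\mathbb E_{\mathbb Q}e^{\pm\zeta_k}\le|T|/(b_nJ)=O(1)$, so the $\zeta_k$ have bounded mean and variance. Because the signs alternate, the partial sums of the $\chi_k$ have bounded means.

By Kolmogorov's inequality, the first balance condition fails with probability $O(L/\log^2J)=o(1)$. By the Hájek–Rényi inequality, for large $A$ the second fails with probability
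$$O\Big(\sum_{k\ge1}(A+k\log b_0)^{-2}\Big).$$
Fix $A$ large enough. Then $\mathbb EW\ge b_n^L/(2J)$ for large $n$.

**Step 3: the second moment.** Condition on the presence of one particular path, and on its counts. If balanced, it contributes at most $\sqrt J$ to $W$.

Any other path begins with $k\ge0$ edges shared with it and ends with $k'\ge0$ shared edges. In between, it has $g\ge1$ maximal stretches of new edges, separated by $g-1$ shared stretches. Each of these shared stretches is a subpath of the conditioned path. It is specified by its two endpoints and its position in the second path, so there are at most $(L+1)^{3(g-1)}$ choices.

If the second path is balanced, its shared edges contribute a factor of at most
$$e^{2A}\,b_0^{(k+k')/2}\,J^{(g-1)/2}.$$

Suppose it has $l\le L-k-k'$ new edges. These have $l-g$ free vertices, each with at most $J$ choices. For each new edge, summing over its symbol and taking expectations gives at most $J^{-2}\sum_TB(\lambda_t)=b_n/J$. The new edges therefore contribute at most
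$$b_n^l\,J^{-g}\le b_n^L\,b_0^{-k-k'}J^{-g}.$$

The conditional expectation of $W$ is thus at most
$$\sqrt J+e^{2A}\,\frac{b_n^L}J\sum_{k,k'\ge0}b_0^{-(k+k')/2}\sum_{g\ge1}\Big(\frac{(L+1)^3}{\sqrt J}\Big)^{g-1}=O\Big(\frac{b_n^L}J\Big).$$
It follows that $\mathbb EW^2\le C(\mathbb EW)^2$, with $C$ independent of $n$ and $s$. The same argument applies to $W'$. By (10) and the Cauchy–Schwarz inequality, $\Pr[\mathcal E]\ge1/(4C)$. ∎

## Appendix D. Proof of Theorem 4

**Part (i).** In (2), we have $\rho=0$ and $\Lambda=\kappa\delta_\infty$ if $\alpha=0$, and $\rho=\kappa$ if $\alpha=1$. Otherwise $\rho=0$ and
$$\Lambda(d\lambda)=\frac{\kappa\alpha}{\Gamma(1-\alpha)}\lambda^{-1-\alpha}\,d\lambda.$$
Integrate
$$B(\lambda)=\sum_{r\ge0}\frac{e^{-\lambda}\lambda^{r+1/2}}{r!\sqrt{r+1}}$$
term by term. This gives $b=\kappa\psi(\alpha)$ for $\alpha<1/2$, and $b=\infty$ for $\alpha\ge1/2$. Now apply Theorem 2.

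**Part (ii).** This is a special case of Theorem 3(i).

**Part (iii).** Let $\Delta=1-M(1-\alpha)\in(0,1]$. With $u=z^{-M}$, the hypothesis of Theorem 3(ii) reads
$$z\le1/50\qquad\text{and}\qquad\kappa>150z^\Delta.$$
For every $\kappa$, this holds when $z$ is small, so $\liminf R_n>0$. For $\kappa\le1/2$, take $z=(\kappa/200)^{1/\Delta}$. The resulting lower bound has order $\kappa^{1+(M-1)/\Delta}=\kappa^\gamma$.

For the upper bound, we may assume that $\kappa$ is small. If $\alpha=1$, then $\gamma=M$ and the CMS suffices. Otherwise, apply Lemma 4 with $\beta=\alpha$, $\epsilon=2\kappa$, and the largest $d$ allowed by its hypothesis. Then $2^{-d}\asymp\kappa^{1/\Delta}$, and
$$2\Pr[\Gamma_M\ge M\alpha d\log2]=O\big(2^{-M\alpha d}(d+1)^{M-1}\big)=O\big(\kappa^\gamma\log^{M-1}(1/\kappa)\big).$$
This completes the proof. ∎
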